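# Stochastic Bandits with Deep ReLU Networks: Near-Optimal Regret Independent of Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits whose mean reward is a ReLU network of unknown depth and width. The action set is the unit sphere in $\mathbb R^d$, for networks without biases, or a polytope, for arbitrary networks. We construct one algorithm whose expected regret on every such network $f$ is at most $C\sigma d\log(2d)\sqrt T+C_f$. Here $\sigma$ is the noise level, $C$ is an absolute constant, and $C_f$ does not depend on $T$. The leading term involves no property of the network. It is optimal up to the factor $\log(2d)$, even for a single neuron. The main difficulty is that the maximum may lie on a kink, where the reward is a nonconcave cone with arbitrarily many, arbitrarily thin pieces. We show that locating the apex of any such cone reduces to linear estimation with Gaussian errors, with constants that do not depend on the cone.

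## 1 Introduction

In a stochastic bandit problem, a learner picks actions $x_t$ from a set $\mathcal X\subset\mathbb R^d$, receives rewards $y_t=f(x_t)+\xi_t$, and competes with the best fixed action. When $f$ is linear, the regret after $T$ rounds is of order $d\sqrt T$ up to logarithms (Dani et al., 2008; Rusmevichientong & Tsitsiklis, 2010; Abbasi-Yadkori et al., 2011). A basic question is how much more must be paid when $f$ is a ReLU network. Analyses based on the neural tangent kernel either assume a small effective dimension (Zhou et al., 2020) or give the nearly linear rate $\tilde O(T^{1-1/(2d)})$ (Kassraie & Krause, 2022).

Xu et al. (2024) reached a $\sqrt T$ rate by separating a network-dependent burn-in cost from a leading term. They consider sums of $k$ unit-norm, well-separated neurons on the sphere, and their leading term is $\tilde O(kd\sqrt T)$. They prove that the maximizer of such a sum avoids every kink, so the problem eventually becomes a linear bandit in the $kd$ weights. They leave general piecewise linear activations and multilayer networks open.

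Two obstacles arise beyond their model. First, a leading term that counts weights grows with the network. Second, a single negative output weight can put the maximizer on a kink, as in $\mathrm{ReLU}(x_1+x_2)-2\,\mathrm{ReLU}(x_2)$. There is then no linear regime to reach. In a deep network, any number of linear pieces may meet at the maximizer, and the reward need not be concave in any neighborhood of it.

**Contribution.** We show that neither obstacle costs more than a factor $\log(2d)$ in the leading term. Our algorithm knows only $\mathcal X$ and $\sigma$. For every ReLU network $f$ covered by Assumption 2.1 and every $T$, it satisfies

$$\mathbb E R_T\le C\sigma d\log(2d)\sqrt T+C_f \tag{1}$$

(Theorem 4.4). *The leading term does not depend on the depth, width, weights or Lipschitz constant.* We assume no separation, gap, sign pattern or uniqueness of the maximizer. Conversely, every algorithm has $\limsup_T\mathbb ER_T/\sqrt T\ge\sigma(d-1)/4$ on some single neuron (Theorem 5.1). To our knowledge, no earlier result for all deep ReLU networks has a coefficient of $\sqrt T$ that depends on $d$ and $\sigma$ alone.

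It matters that (1) hides no $\log T$. Any bound $K_f\sqrt T$ is at most $\sqrt T\log T+C_f$, so a logarithm would conceal the dependence on the network that we want to remove.

Our main tool is a linearization of arbitrary cones (Proposition 3.2). Suppose that our error in locating the apex is Gaussian. By homogeneity, enlarging our random perturbations is equivalent to shrinking that error. We can therefore observe the Ornstein–Uhlenbeck semigroup, evaluated at the unknown error, at times of our choice. A signed combination of these observations isolates the degree-one Hermite component. Two extremal ellipsoids ensure that this component determines the error and that the remaining components are small. After a correction step, the new error is again nearly Gaussian, so the argument repeats.

Our result concerns long horizons. The constant $C_f$ is not explicit, unlike the burn-in of Xu et al., and we make no claim of computational efficiency. Some network-dependent additive term is unavoidable (§5).

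### 1.1 Other Related Work

Worst-case sample complexity for ReLU bandits can be exponential in $d$ (Dong et al., 2021). Rajaraman et al. (2024) study a burn-in phase followed by linear-bandit behavior for ridge functions. Liu & Wang (2023) obtain $\tilde O(\sqrt T)$ regret for models that are smooth in their parameters and satisfy a growth condition. Their coefficient is quadratic in the number of parameters.

For continuum-armed bandits, near-$\sqrt T$ rates are known under conditions on the shape of the maximum (Kleinberg et al., 2008; Cope, 2009; Bubeck et al., 2011; Bull, 2015); see Potfer & Perchet (2026) for recent instance-dependent bounds. The coefficients in these results depend on the reward. For concave rewards, Lattimore & György (2023) use Gaussian smoothing to obtain a uniform bound with leading term $\tilde O(d^{3/2}\sqrt T)$. Lee & Valiant (2016) optimize star-convex functions from accurate evaluations.

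We borrow several ideas. Our first ellipsoid is the minimal mean width position (Giannopoulos & Milman, 2000). Isolating a degree-one component by a signed measure on the semigroup parameter comes from the theory of $K$-convexity and the $\ell$-position (Figiel & Tomczak-Jaegermann, 1979; Bourgain & Milman, 1987; Pisier, 1989). Polyak & Tsybakov (1990) use signed weights on a random radius to cancel Taylor terms. The split into sharp and smooth directions follows Lewis (2002), and selection among countably many closed hypotheses is in the spirit of Dembo & Peres (1994).

## 2 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $P_F$ for the orthogonal projection onto $F$. The standard Gaussian measure is $\gamma$, and $\|\cdot\|_p$ is the $L^p(\gamma)$ norm. *Homogeneous* means positively homogeneous of degree one.

The letter $C$ denotes absolute constants. The letter $K$ denotes constants that are independent of $T$, with dependence specified in each proof. Both may change between occurrences. An event holds *with overwhelming probability* if it fails with probability at most $T^{-10}$ for large $T$. Numbers of rounds are rounded up.

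**ReLU Neural Network.** A network is a function

$$f(x)=W_L\,\mathrm{ReLU}(\cdots\mathrm{ReLU}(W_1x+b_1)\cdots)+b_L$$

with any finite depth and widths. We use only that $f$ is continuous and piecewise affine with finitely many polyhedral pieces, and that it is homogeneous when it has no biases. Leaky ReLUs, max pooling and residual connections are therefore allowed. In case (P) below, so is every continuous piecewise linear activation with finitely many pieces.

**Assumption 2.1.** *One of the following holds.*

- *(S) $\mathcal X=S^{d-1}$ and the network has no biases.*
- *(P) $\mathcal X$ is a compact convex polytope and the network is arbitrary.*

Case (S) contains the model of Xu et al. (2024).

**ReLU Bandit.** In round $t$ the learner plays $x_t\in\mathcal X$ and sees $y_t=f(x_t)+\xi_t$. The $\xi_t$ are i.i.d., centered and $\sigma$-subgaussian, with $\sigma>0$ known. With $f^*=\max_{\mathcal X}f$, the regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$.

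## 3 Location Estimation for Cones

We first study a reward whose shape is known and whose location is not.

**Definition 3.1.** A function $h:\mathbb R^q\to\mathbb R$ is a *$\kappa$-cone* if it is homogeneous, $\kappa$-Lipschitz, and satisfies $h(z)\ge|z|/\kappa$.

A cone need not be convex. The point of the next result is that $\kappa$ does not appear in (a)–(c).

**Proposition 3.2.** *Let $h$ be a $\kappa$-cone on $\mathbb R^q$, $q\ge1$. After an invertible linear change of variables, there exist a symmetric matrix $0\prec B\preceq I/2$, a bounded map $\psi:\mathbb R^q\to\mathbb R^q$, and, for each integer order $\ell\ge1$, a vector $\nu_\ell$ and a random pair*

$$(\rho,\omega)\in[1/(8\ell^2),1/4]\times[-4,4]$$

*with the following properties. Draw $Y\sim N(0,I-2B^2)$ and $Z\sim N(0,I)$, independently of each other and of $(\rho,\omega)$, and put*

$$\Delta_\rho=\rho^{-1}\big(Y+\sqrt{2-\rho^2}\,BZ\big).$$

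*(a) $\mathbb E\psi(Y)=0$ and $\mathbb E\psi(Y)\psi(Y)^\top\preceq10I$.*

*(b) $\mathbb E[\omega\,\psi(Y)\,h(Bu+\Delta_\rho)]=\nu_\ell+u+b_\ell(u)$, where $\|b_\ell\|_2\le4^{-\ell}\sqrt{7q}$.*

*(c) For each fixed $\rho\in(0,1/4]$, $\mathbb Eh(Bu+\Delta_\rho)=q/\rho+W_\rho(u)$, where $\|W_\rho\|_{16}\le8q$.*

*The change of variables, its inverse, $B^{-1}$ and $\sup|\psi|$ are bounded in terms of $q$ and $\kappa$.*

The proof is in Appendix A. Think of $Bu$ as our current error and of $\Delta_\rho$ as a random perturbation of the action. Part (b) gives a statistic whose mean is essentially $u$, although a typical Gaussian $u$ is much too large for a Taylor expansion. Part (a) controls the noise in this statistic, and part (c) controls its regret.

Algorithm 1 uses the statistic to halve the error in each stage. It adds noise to each update so that the next error has the prescribed Gaussian shape. A guard limits the damage when a stage fails.

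> **Algorithm 1: Apex**
>
> **Input:** $h,\sigma,T$. Work in the coordinates of Proposition 3.2. Set
> $$\ell=\lceil\log_2(2q)\rceil,\quad \ell_j=(2j+1)\ell,\quad s_j=2^j\sigma\ell/\sqrt T,\quad \beta_j=400\,q\ell^2\,3^js_0.$$
> Set $n_0=T$, and $n_j=2560\sigma^2/s_j^2$ for $j\ge1$. Let $J$ be the least index with $s_J\ge T^{-0.39}$.
>
> 1. Play $0$ for $T^{0.82}$ rounds. Let $\hat\sigma^2$ be the smaller of $\sigma^2$ and the sample variance. Subtract the sample mean from all later rewards. Draw $m_J\sim N(0,s_J^2B^2)$.
> 2. For $j=J,\dots,0$, run stage $j$:
>    - If $|m_j|>T^{-0.37}$, reset $m_j$ to $0$.
>    - For $n_j$ rounds, play $z_t=m_j+s_j\Delta_{\rho_t}$ with fresh randomness. Draw $(\rho_t,\omega_t)$ with order $\ell_j$ if $j\ge1$, and use $\rho_t=1/4$ if $j=0$. Let $\bar y_j$ be the average reward.
>    - *Guard.* If $j<J$ and the running sum of $y_t-\bar y_{j+1}$ in this stage falls below $-4\beta_jn_j$, abort. Draw all further actions from the distribution used in stage $j+1$.
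>    - If $j\ge1$, put $\alpha_t=2\omega_t\psi(Y_t)/(n_js_j)$ and $\Sigma=\sum_t\alpha_t\alpha_t^\top$. Draw $\Gamma\sim N(0,I-\hat\sigma^2\Sigma)$ if $\sigma^2\Sigma\preceq I/2$, and otherwise let $\Gamma=0$. Set
>    $$m_{j-1}=m_j+s_{j-1}B\Big(2\nu_{\ell_j}+\sum_t\alpha_ty_t+\Gamma\Big).$$
>
> Replace any unavailable action by $0$, and stop after $T$ rounds.

**Theorem 3.3.** *Let $h$ be a known $\kappa$-cone on $\mathbb R^q$. Suppose that the actions are the points $|z|\le T^{-0.35}$ and that the mean reward $\mu$ satisfies*

$$|\mu(z)-V+h(z-z_0)|\le T^{-0.55}$$

*for an unknown $V$ and an unknown $z_0$ with $|z_0|\le T^{-0.4}$. For $T\ge T_0(q,\kappa,\sigma)$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t\le T}h(z_t-z_0)\le C\sigma q\log(2q)\sqrt T.$$

The proof is in Appendix B.

## 4 Algorithms for Deep ReLU Bandits

We now reduce a network to Theorem 3.3. We first allow the learner a finite amount of side information, and then remove it.

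### 4.1 Algorithm Design

Fix a maximizer $x^*$. We treat both cases of Assumption 2.1 in homogeneous coordinates. In case (S), put $D=d$ and $\chi(x)=|x|$. In case (P), take the face that contains $x^*$ in its relative interior. Identify its affine hull with $\{x\in\mathbb R^D:x_D=1\}$, where $D\le d+1$, put $\chi(x)=x_D$, and extend $f$ homogeneously.

To *query* $x$ means to play $x/\chi(x)$. Multiplying the reward by $\chi(x)$ gives an unbiased *observation* of $f(x)$. The *pieces* of a piecewise linear function are the linear functions with which it agrees on some open set.

**Proposition 4.1.** *Let $c=f^*\nabla\chi(x^*)$. There is a continuous, homogeneous, piecewise linear function $g\ge0$ on $\mathbb R^D$, with pieces $(c-a_i)^\top x$ for $i=1,\dots,N$, such that*

$$f(x)=c^\top x-g(x)\quad\text{near }x^*. \tag{2}$$

*(a) The vector $c$ lies in the convex hull of the $a_i$. The function $g$ is invariant under translation by $F=\{a_i-a_j:i,j\le N\}^\perp$, and $x^*\in F$.*

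*(b) There are an index set $\mathcal J$, a point $e$ in $F'=\{a_i-a_j:i,j\in\mathcal J\}^\perp$, and a continuous homogeneous function $h$ with pieces $(c-a_i)^\top x$, $i\in\mathcal J$, such that $g(e+v)=h(v)$ for $|v|\le3$. The function $h$ is invariant under translation by $F'\supseteq F$, and it is positive off $F'$.*

The proof is in Appendix C. Near $x^*$, the regret of querying $x$ is

$$\frac{Q(x)+g(x)}{\chi(x)},\qquad Q(x)=f^*\chi(x)-c^\top x. \tag{3}$$

In case (S) with $f^*\ne0$, which we call *curved*, we have $Q(x)=f^*|x-x^*|^2/2$ on the sphere. Since $c\in F$ and $c-a_1\perp F$,

$$x^*=\operatorname{sign}(f^*)\,P_Fa_1/|P_Fa_1|. \tag{4}$$

In the remaining cases, which we call *flat*, $Q\equiv0$. Every action in $F$ near $x^*$ is then optimal. We may therefore move $x^*$ slightly, keeping $c$ and $g$, so that for some rational $x_0$,

$$x^*=P_Fx_0/\chi(P_Fx_0),\qquad \chi(P_Fx_0)\ge1/2. \tag{5}$$

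In all cases $f^*=a_1^\top x^*$.

**Challenges.** Along $F$ the regret is quadratic, but uniform exploration would estimate $x^*$ with a network-dependent coefficient. We instead sample close to $F$ and average the pieces with the convex weights from (a). Across $F$, the function $g$ may vanish in some directions, so it need not be a $\kappa$-cone. Part (b) repairs this: after a small step in the direction $e$, we see only $h$.

**Definition 4.2.** A *certificate* for $f$ consists of the following data.

1. The face in case (P), the sign of $f^*$, and the point $x_0$ in the flat case.
2. The number $N$, the set $\mathcal J$, and index pairs whose differences $a_i-a_j$ form bases of $F^\perp$ and $F'^\perp$.
3. Index sets that express $h$ as a maximum of minima of its pieces. Every continuous piecewise linear function on $\mathbb R^D$ has such a formula (Ovchinnikov, 2002).
4. For each $i$, a list of $D$ linearly independent rational query points at which $f(x)=a_i^\top x$.
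5. Rational points $v_i$ such that $g(x)=(c-a_i)^\top x$ whenever $|x-v_i|\le1$, and a rational $e_0$ with $|e_0-e|\le1$.
6. An integer that bounds $|f^*|$, the $|a_i|$, the Lipschitz constant of $f$ on $\mathcal X$, and the reciprocals of the following quantities, where defined:
   - the radius of a ball of valid queries around $x^*$ on which (2) holds;
   - the least singular values of the two bases;
   - the minimum of $h$ on the unit sphere of $F'^\perp$;
   - $|f^*|$, in the curved case.

Every network has a certificate, and there are only countably many certificates.

### 4.2 Kink-ReLU Algorithm

Algorithm 2 takes a certificate as input. It plays a fixed action if an operation is undefined, and it stops after $T$ rounds.

> **Algorithm 2: Kink-ReLU**
>
> **Input:** a certificate, $\sigma$, $T$.
>
> 1. *Exploration.* Query each point in item 4 of the certificate $T^{0.45}$ times. Solve for estimates $\hat a_i$ and round them to multiples of $1/T$. Substitute them into the certified bases, (4) or (5), and the max–min formula. This gives $\hat F,\hat F',\hat f^*,\hat c,\hat h$ and an estimate $x^{(1)}$ of $x^*$.
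> 2. *Smooth directions.* Unless the case is curved with $f^*>0$, set $x^{(2)}=x^{(1)}$. Otherwise choose convex weights $\lambda$ that minimize $|\sum_i\lambda_i\hat a_i-\hat c|$, and an orthonormal basis $(w_l)$ of $\hat F\cap(x^{(1)})^\perp$. Put $\delta=T^{-0.05}$ and $n=\sigma\sqrt T/(\hat f^*\delta^2)$. For $\lambda_i>0$, query each point $x^{(1)}\pm\delta w_l+\delta^3v_i$ for $\lambda_in$ rounds, and let $\bar y^\pm_{il}$ be the average observation. Set
> $$x^{(2)}=x^{(1)}+\frac1{\hat f^*}\sum_l w_l\sum_i\lambda_i\frac{\bar y^+_{il}-\bar y^-_{il}}{2\delta}.$$
> 3. *Approaching the kink.* Start from $x=x^{(2)}$, and do the following for $(\tau,n)=(T^{-0.21},T^{0.7})$ and then for $(T^{-0.33},T^{0.82})$. Query each $x+\tau v_i$ for $n$ rounds. Estimate $a_i^\top x$ by the average observation minus $\tau\hat a_i^\top v_i$. This gives an estimate $\zeta$ of $Ax$, where the rows of $A$ are the certified basis of $F^\perp$. Replace $x$ by $x-\hat A^+\zeta$, where $\hat A^+$ is the pseudoinverse of the estimate of $A$. Call the final point $x^{(3)}$.
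> 4. *Tracking the kink.* Rescale $x^{(3)}+T^{-0.3}P_{\hat F'}e_0$ to a point $\hat x$ with $\chi(\hat x)=1$. Let the $q$ columns of $M$ be an orthonormal basis of $\hat F'^\perp$. If $q=0$, play $\hat x$ from now on. Otherwise run Algorithm 1 with the cone $z\mapsto\hat h(Mz)$. Implement its action $z$ by querying $\hat x+Mz$, and pass it the unscaled reward.

**Theorem 4.3.** *For each certificate and each $\sigma$ there is a $T_0$ such that, for all $T\ge T_0$ and all networks with that certificate, Algorithm 2 satisfies*

$$\mathbb ER_T\le C\sigma d\log(2d)\sqrt T.$$

*Proof Sketch.* Steps 1 and 3 have network-dependent costs, but these costs are $o(\sqrt T)$. Step 2 costs $C\sigma d\sqrt T$ and reduces the expected value of $Q$ to $C\sigma d/\sqrt T$. The curvature $f^*$ cancels from both bounds. Step 4 then meets the hypotheses of Theorem 3.3. The full proof is in Appendix D. ∎

### 4.3 Kink-ReLU+ Algorithm

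Enumerate the certificates, and let $\mathcal F_j$ be the set of networks that have the $j$th one. Fix a dense sequence $o_1,o_2,\dots$ in $\mathcal X$.

> **Algorithm 3: Kink-ReLU+**
>
> **Input:** $\mathcal X,\sigma$. In successive batches of lengths $T'=1,2,4,\dots$, do the following until the batch ends.
>
> 1. Let $n=\lceil T'^{1/5}\rceil$. Play each of $o_1,\dots,o_n$ for $n$ rounds.
> 2. Select the least $j\le n$ such that some member of $\mathcal F_j$ matches all $n$ average rewards to within $n^{-1/4}$. If there is none, take $j=1$.
> 3. Run Algorithm 2 with certificate $j$, horizon $T'$ and noise level $\sqrt2\sigma$. Add independent $N(0,\sigma^2)$ noise to every reward passed to it.

**Theorem 4.4 (Main result).** *Under Assumption 2.1, Algorithm 3 satisfies, for every network $f$ and every $T\ge1$,*

$$\mathbb ER_T\le C\sigma d\log(2d)\sqrt T+C_f,$$

*where $C$ is an absolute constant and $C_f<\infty$ depends only on $f$, $\mathcal X$ and $\sigma$.*

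*Proof Sketch.* The added noise makes expected regret continuous in the reward, so Theorem 4.3 extends to the closure of each $\mathcal F_j$. In every sufficiently long batch, the test selects the first class whose closure contains $f$, with overwhelming probability. The full proof is in Appendix E. ∎

## 5 Lower Bounds

The additive term cannot be bounded in terms of the architecture. The two-hidden-layer network $\mathrm{ReLU}(x_1-\Lambda\sum_{i>1}|x_i|)$ has maximum $1$ on the sphere and vanishes outside a cap of angular radius $1/\Lambda$. Rotate it at random and let $\Lambda\to\infty$ with $T$ fixed. The probability that an algorithm visits the cap tends to zero, so its expected regret tends to $T$.

Allowing an arbitrary additive term does not remove the factor $d$ from the leading term.

**Theorem 5.1.** *Let $d\ge2$ and let the noise be $N(0,\sigma^2)$. In case (S), and in case (P) with a full-dimensional polytope, every algorithm has*

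$$\limsup_{T\to\infty}\mathbb ER_T/\sqrt T\ge\sigma(d-1)/4$$

*on some fixed network. In case (S) this network can be a single unit-norm neuron.*

The proof is in Appendix F.

## 6 Conclusion

For deep ReLU bandits, the best coefficient of $\sqrt T$ that one algorithm can guarantee on every network lies between constant multiples of $\sigma d$ and $\sigma d\log(2d)$. Depth, width and conditioning can all be confined to the burn-in.

We do not know whether the logarithm is necessary. It comes from the extrapolation order in Proposition 3.2. Our reduction also leaves out networks with biases on the sphere, where a kink can be tangent to the action set. Finally, it would be useful to identify families of deep networks whose burn-in is polynomial.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Bourgain, J. and Milman, V. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*, 1987.
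- Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. X-armed bandits. *JMLR*, 2011.
- Bull, A. Adaptive-treed bandits. *Bernoulli*, 2015.
- Cope, E. Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Trans. Automat. Control*, 2009.
- Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Dembo, A. and Peres, Y. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.
- Dong, K., Yang, J., and Ma, T. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
- Figiel, T. and Tomczak-Jaegermann, N. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.
- Giannopoulos, A. and Milman, V. Extremal problems and isotropic positions of convex bodies. *Israel J. Math.*, 2000.
- Gill, R. and Levit, B. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
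- Kassraie, P. and Krause, A. Neural contextual bandits without regret. *AISTATS*, 2022.
- Kleinberg, R., Slivkins, A., and Upfal, E. Multi-armed bandits in metric spaces. *STOC*, 2008.
- Lattimore, T. and György, A. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
- Lee, J. and Valiant, P. Optimizing star-convex functions. *FOCS*, 2016.
- Lewis, A. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 2002.
- Liu, C. and Wang, Y.-X. Global optimization with parametric function approximation. *ICML*, 2023.
- Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.
- Ovchinnikov, S. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.*, 2002.
- Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- Polyak, B. and Tsybakov, A. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
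- Potfer, M. and Perchet, V. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
- Rajaraman, N., Han, Y., Jiao, J., and Ramchandran, K. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*, 2024.
- Rusmevichientong, P. and Tsitsiklis, J. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.
- Xu, K., Bastani, H., Goel, S., and Bastani, O. Stochastic bandits with ReLU neural networks. *ICML*, 2024. arXiv:2405.07331.
- Zhou, D., Li, L., and Gu, Q. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

## Appendix A: Proof of Proposition 3.2

### A.1 Intuition

The first ellipsoid balances the volume of a Gaussian perturbation against its regret. It controls only the first moment of $h$, and a nonconvex cone can have an arbitrarily large second moment in that position. The second ellipsoid finds a finer scale at which the smoothed cone is informative in every direction and has fluctuations of variance at most $q$. We apply the Hermite expansion at that scale.

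### A.2 Proof of Proposition 3.2

**Step 1: the first ellipsoid.** Minimize $\mathbb Eh(AZ)-\log\det A$ over positive definite $A$. We have $\mathbb Eh(AZ)\ge\|A\|_{\rm op}/(2\kappa)$, and the objective at $I$ is at most $\kappa\sqrt q$. Hence a minimizer exists, and it and its inverse are bounded in terms of $q$ and $\kappa$. The objective depends only on $AA^\top$, so this $A$ also minimizes it over all matrices of positive determinant.

Replace $h$ by $h\circ A$. Perturb the identity to $I+tM$ with $M$ symmetric, and differentiate the Gaussian density at $t=0$. This gives $\mathbb E[h(Z)(Z^\top MZ-\operatorname{tr}M)]=\operatorname{tr}M$. For $M=I$, homogeneity shows that the same derivative equals $\mathbb Eh(Z)$. Therefore

$$\mathbb Eh(Z)=q,\qquad \mathbb E[h(Z)(ZZ^\top-I)]=I. \tag{6}$$

Put $a=\mathbb E\nabla h(Z)=\mathbb E[Zh(Z)]$ and $h_0(z)=h(z)-a^\top z$. Since $h\ge0$, Cauchy–Schwarz and (6) give $|a|^2\le q(q+1)$.

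**Step 2: the second ellipsoid.** For $0\prec S\prec I$, let $Y_S\sim N(0,I-S)$ and define

$$G_S(y)=\mathbb Eh_0(y+S^{1/2}Z),\qquad \mathcal E(S)=\mathbb E\,G_S(Y_S)^2,\qquad \mathcal I(S)=\mathbb E\,\nabla G_S(Y_S)\nabla G_S(Y_S)^\top.$$

We can write $\mathcal E(S)=\mathbb E\,h_0(X)h_0(X')$, where $X,X'$ are standard Gaussian vectors with cross-covariance $I-S$. The derivative of their joint density in a direction $M$ is $-\sum_{i,j}M_{ij}\partial_{x_i}\partial_{x'_j}$ applied to that density. Integration by parts gives $\nabla\mathcal E(S)=-\mathcal I(S)$.

Since $0\le\mathcal E\le\|h_0\|_2^2$, the function $\log\det S+\mathcal E(S)$ attains its maximum over $0\prec S\preceq I/2$. Fix a maximizer $S$, and write $\mathcal I=\mathcal I(S)$ and $Y=Y_S$. Comparison with $S/2$ yields

$$\mathcal E(S/2)-\mathcal E(S)\le q\log2. \tag{7}$$

The gradient $\Lambda=S^{-1}-\mathcal I$ satisfies $\operatorname{tr}(\Lambda(S'-S))\le0$ for all feasible $S'$. Taking $S'=S-tvv^\top$ shows that $\Lambda\succeq0$. Taking $S'=I/2$ then shows that $\Lambda(I/2-S)=0$. If $P$ projects onto the kernel of $I/2-S$, it follows that $\Lambda=P\Lambda P\preceq PS^{-1}P\preceq2I$.

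By (6), $\mathbb E\nabla^2G_S(Y)=I$. Gaussian integration by parts gives $\mathbb E[\nabla G_S(Y)Y^\top]=I-S$. Cauchy–Schwarz in each direction then gives $\mathcal I\succeq I-S\succeq I/2$. Consequently

$$S^{-1}=\mathcal I+\Lambda\preceq5\mathcal I. \tag{8}$$

As $h_0$ is Lipschitz, (8) also bounds $S^{-1}$ in terms of $q$ and $\kappa$.

**Step 3: the statistic.** Let $B=(S/2)^{1/2}$ and $\phi=B\nabla G_S$. Then $\mathbb E\phi(Y)=0$, and (8) gives $\mathbb E\phi(Y)\phi(Y)^\top\succeq I/10$. Thus

$$\psi=\big(\mathbb E\phi(Y)\phi(Y)^\top\big)^{-1}\phi$$

satisfies (a) and is bounded in terms of $q$ and $\kappa$. Define

$$H(y,u)=\mathbb Eh(y+Bu+BZ),\qquad \Phi(u)=\mathbb E[\psi(Y)H(Y,u)],\qquad \bar H(u)=\mathbb EH(Y,u).$$

Let $\eta(y,u)=G_{S/2}(y+Bu)-G_S(y)$, so that $H(y,u)=G_S(y)+a^\top(y+Bu)+\eta(y,u)$. For an independent $U\sim\gamma$, we have

$$\mathbb E\eta(y,U)=0,\qquad \mathbb E[U\eta(y,U)]=\phi(y),\qquad \mathbb E\eta(Y,U)^2=\mathcal E(S/2)-\mathcal E(S).$$

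Because $\psi(Y)$ is centered, $\Phi(u)-\mathbb E\Phi(U)=\mathbb E[\psi(Y)\eta(Y,u)]$. Using (a) and (7), we obtain

$$\mathbb E[\Phi(U)U^\top]=I,\qquad \|\Phi-\mathbb E\Phi(U)\|_2^2\le10q\log2\le7q. \tag{9}$$

Similarly, $\bar H$ has mean $q$, and

$$\|\bar H-q\|_2\le\sqrt{q\log2}+|Ba|\le2q. \tag{10}$$

**Step 4: the semigroup.** Let $\mathcal T_\rho\Phi(u)=\mathbb E\Phi(\rho u+\sqrt{1-\rho^2}Z)$. This operator multiplies the degree-$j$ Hermite component $\Phi_j$ by $\rho^j$. Homogeneity gives

$$h(Bu+\Delta_\rho)=\rho^{-1}h\big(Y+\rho Bu+\sqrt{2-\rho^2}BZ\big).$$

Split the last Gaussian into independent parts with variances $1-\rho^2$ and $1$. For fixed $\rho$, this yields

$$\mathbb E[\psi(Y)h(Bu+\Delta_\rho)]=\rho^{-1}\mathcal T_\rho\Phi(u),\qquad \mathbb Eh(Bu+\Delta_\rho)=\rho^{-1}\mathcal T_\rho\bar H(u). \tag{11}$$

By hypercontractivity (Nelson, 1973), $\mathcal T_{1/4}$ is a contraction from $L^2(\gamma)$ to $L^{17}(\gamma)$. Hence $W_\rho=\rho^{-1}\mathcal T_{1/4}\mathcal T_{4\rho}(\bar H-q)$ satisfies $\|W_\rho\|_{16}\le4\|\bar H-q\|_2$. With (10), this proves (c).

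**Step 5: extrapolation.** Let $p$ be a polynomial of degree at most $\ell$ that is bounded by $1$ on $[1/(8\ell^2),1/4]$. Outside an interval, such a polynomial is dominated by the rescaled Chebyshev polynomial. Since $1+2/(2\ell^2-1)\le\cosh(2/\ell)$,

$$|p(0)|\le\cosh\Big(\ell\operatorname{arccosh}\Big(1+\frac2{2\ell^2-1}\Big)\Big)\le\cosh2<4.$$

By the Hahn–Banach and Riesz theorems, $p\mapsto p(0)$ is represented by a signed measure on this interval with total variation at most $4$. Draw $\rho$ from its normalized absolute value, and let $\omega$ be its total variation times its sign at $\rho$. Then $\mathbb E\omega=1$, and $\mathbb E\omega\rho^j=0$ for $1\le j\le\ell$.

By (9), $\Phi_1(u)=u$. Averaging (11) therefore gives

$$\mathbb E[\omega\psi(Y)h(Bu+\Delta_\rho)]=\mathbb E[\omega/\rho]\,\Phi_0+u+\sum_{j\ge\ell+2}\mathbb E[\omega\rho^{j-1}]\,\Phi_j(u).$$

Each coefficient in the last sum has absolute value at most $4^{-\ell}$. Orthogonality and (9) prove (b), with $\nu_\ell=\mathbb E[\omega/\rho]\Phi_0$. ∎

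## Appendix B: Proof of Theorem 3.3

Here $K$ depends only on $q,\kappa,\sigma$, and $T$ is large in terms of these quantities. We have $s_J\le2T^{-0.39}$, $J\le K\log T$, $3^J\le T^{0.18}$ and $16^{-J}\le T^{-0.4}$. Also $\sigma/\sqrt{n_j}\le s_j$ for every $j$, and $\sum_jn_j\le CT$.

**Step 1: preliminary reductions.** The change of variables alters $|z_0|$ and the radius of the action set by at most a factor $K$. The initial $T^{0.82}$ rounds cost at most $KT^{0.42}$. With overwhelming probability they give $|\hat\sigma^2-\operatorname{Var}\xi_t|\le T^{-0.4}$, and the recentered rewards have $|V|\le KT^{-0.4}$. We condition on this event.

Extend $\mu$ by $V-h(z-z_0)$ outside the action set, and allow every action. All centers have norm at most $T^{-0.37}$. With overwhelming probability, all perturbations $s_j\Delta_{\rho_t}$ have norm at most $T^{-0.36}$, and then the extension does not change the run. In the extended problem, given the past at the start of a stage, $\mu(z_t)$ has subgaussian norm at most $T^{-0.36}$.

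Since $h\ge0$, we may let the run continue beyond round $T$. We let it finish stage $0$ or, after an abort, play $T$ more rounds. We also define the *unguarded run*, which completes every stage and agrees with the actual run until the abort. Steps 2 and 3 concern the unguarded run.

**Step 2: the errors stay nearly Gaussian.** Put $U_j=(s_jB)^{-1}(m_j-z_0)$. We claim that for every Borel set $A$,

$$\mathbb P(U_j\in A)\le p_j+2\gamma(A)^{1/2},\qquad p_j\le C\ell^{-2}16^{-j}+T^{-0.3}. \tag{12}$$

If $|v|\le1$, Cauchy–Schwarz shows that $N(v,I)$ gives $A$ mass at most $e^{|v|^2/2}\gamma(A)^{1/2}\le2\gamma(A)^{1/2}$. Under such a law, no reset occurs with overwhelming probability, since a reset requires an error of norm at least $T^{0.02}/K$. Before any reset, $U_J\sim N(v,I)$ with $|v|\le KT^{-0.01}$. Thus (12) holds for $j=J$ with $p_J=T^{-10}$.

For $j\ge1$, the update before any reset is

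$$U_{j-1}=v+\sum_t\alpha_t\xi_t+\Gamma,\qquad v=2U_j+2\nu_{\ell_j}+\sum_t\alpha_t\mu(z_t).$$

We have $h(z_t-z_0)=s_jh(BU_j+\Delta_{\rho_t})$. By Proposition 3.2(a,b), the mean of $v$ given the past is $-2b_{\ell_j}(U_j)$, up to an error $KT^{-0.55}/s_j\le KT^{-0.05}$. Since $|\alpha_t|\le K/\sqrt{n_j}$, the fluctuation of $v$ has subgaussian norm at most $KT^{-0.36}$. Hence, with overwhelming probability, $|v|\le1$ whenever $|b_{\ell_j}(U_j)|\le1/4$.

Part (a) also gives $\sigma^2\mathbb E\Sigma\preceq640\sigma^2I/(n_js_j^2)\preceq I/4$. By Hoeffding's inequality applied to each entry, $\sigma^2\Sigma\preceq I/2$ with overwhelming probability.

Now condition on the past and on all the draws $(Y_t,Z_t,\rho_t,\omega_t)$ of the stage. This fixes $v$ and the $\alpha_t$. Suppose that $\sigma^2\Sigma\preceq I/2$. Then $\Gamma$ has covariance at least $I/2$, so the second and third derivatives of $x\mapsto\mathbb P(x+\Gamma\in A)$ along unit vectors are at most $C$, uniformly in $A$. Replace the $\xi_t$ one at a time by independent $N(0,\hat\sigma^2)$ variables. By Taylor's theorem, the total change in probability is at most

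$$C\sum_t\big(|\alpha_t|^2T^{-0.4}+|\alpha_t|^3\sigma^3\big)\le KT^{-0.39}.$$

After these replacements the law is exactly $N(v,I)$. By (12) at stage $j$ and Markov's inequality,

$$\mathbb P(|b_{\ell_j}(U_j)|>1/4)\le p_j+8\|b_{\ell_j}\|_2.$$

We may therefore take $p_{j-1}=p_j+8\|b_{\ell_j}\|_2+T^{-0.35}$. Since $\|b_{\ell_j}\|_2\le\sqrt{7q}\,4^{-\ell}16^{-j}\le C\ell^{-2}16^{-j}$, summation proves (12).

**Step 3: bad stages are rare.** Call stage $j$ *good* if every partial sum of $V-y_t$ in that stage has absolute value at most $\beta_jn_j$. Otherwise call it *bad*.

Let $\bar h_j\ge0$ be the mean of $h(z_t-z_0)$ in stage $j$, given $m_j$. We have $8q\ell_j^2s_j\le\beta_j/3$, because $(2j+1)^2(2/3)^j\le16$. Averaging Proposition 3.2(c) over $\rho$ gives

$$\bar h_j\le\beta_j/3+s_j\bar W_j(U_j),\qquad \|\bar W_j\|_{16}\le8q.$$

Given $m_j$, the variables $V-y_t$ are i.i.d. Their mean is within $T^{-0.55}\le\beta_j/12$ of $\bar h_j$, and their fluctuations are $C\sigma$-subgaussian. Thus a bad stage has either $s_j\bar W_j(U_j)>\beta_j/3$ or a centered partial sum larger than $\beta_jn_j/4$ in absolute value. By (12), Markov's inequality and Doob's inequality, its probability satisfies

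$$\pi_j\le p_j+2\Big(\frac{24qs_j}{\beta_j}\Big)^8+\Big(\frac{C\sigma}{\beta_j\sqrt{n_j}}\Big)^8\le C\ell^{-2}16^{-j}+T^{-0.3}. \tag{13}$$

In stage $0$ we have $\rho=1/4$, so $\bar h_0$, as a function of $U_0$, has $L^{16}(\gamma)$ norm at most $12qs_0$. Integrating (12) over its level sets gives $\mathbb E\min(\bar h_0,\beta_0)\le p_0\beta_0+Cqs_0\le Cqs_0$. Adding the sampling error gives

$$\mathbb E\min(|V-\bar y_0|,\beta_0)\le Cqs_0. \tag{14}$$

**Step 4: the guard.** Using the unguarded run, define

$$X=\sum_{j\text{ bad}}\beta_{j+1}+|V-\bar y_J|\,\mathbf 1\{J\text{ bad}\}.$$

By (13) and Cauchy–Schwarz,

$$\mathbb EX\le Cqs_0+KT^{-0.3}3^Js_0+KT^{-0.36}T^{-0.15}\le Cqs_0. \tag{15}$$

We now bound the sum of $V-y_t$ in the actual run, up to the abort if there is one. Completed good stages contribute at most

$$\sum_{j\ge1}\beta_jn_j+T\min(|V-\bar y_0|,\beta_0).$$

Suppose some stage is bad, and let $\iota$ be the largest bad index. Every stage $j<J$ completed without an abort satisfies $V-\bar y_j\le V-\bar y_{j+1}+4\beta_j$. Also $4\sum_{j\le\iota}\beta_j\le2\beta_{\iota+1}$. Start from the good stage $\iota+1$, or from stage $J$ if $\iota=J$. We obtain

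$$V-\bar y_j\le3X\quad\text{for every completed stage }j\le\iota+1. \tag{16}$$

Completed bad stages therefore contribute at most $CTX$.

Since $\beta_{j+1}=3\beta_j$, an abort in stage $j$ requires stage $j$ or $j+1$ to be bad. In particular $j\le\iota$. By (16), the aborted stage contributes at most $n_j(3X+4\beta_j)+2\max_t|y_t|$, where the last term covers its final round. The first term is at most $CTX$, and the last has expectation at most $K\sqrt{\log T}$. By optional stopping, the sums of $V-y_t$ and of $V-\mu(z_t)$ over all these rounds have equal expectations.

Let $\bar\mu_{j+1}$ be the mean reward of the stage $j+1$ distribution. After an abort in stage $j$, each round has mean loss

$$V-\bar\mu_{j+1}\le3X+|\bar y_{j+1}-\bar\mu_{j+1}|.$$

By Cauchy–Schwarz and (13), the expected contribution of the last term per round is at most

$$\sum_{j<J}Cs_{j+1}(\pi_j+\pi_{j+1})^{1/2}\le Cs_0+KT^{-0.54}.$$

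Finally, $h(z-z_0)\le V-\mu(z)+T^{-0.55}$. Combining these bounds with (14) and (15), the expected total is at most

$$\sum_{j\ge1}\beta_jn_j+CTqs_0+o(\sqrt T)\le C\,\frac{q\ell^2\sigma^2}{s_0}+CTqs_0\le C\sigma q\ell\sqrt T.\qquad∎$$

## Appendix C: Proof of Proposition 4.1

Let $f_0(v)$ be the directional derivative of $f$ at $x^*$ in the direction $v$, and let $a_i^\top v$ be its distinct pieces. These are the pieces of $f$ active at $x^*$, so $a_i^\top x^*=f^*$ for every $i$. For small $v$, it follows that

$$f(x^*+v)=f^*+f_0(v)=f_0(x^*+v).$$

Near $x^*$ we have $f\le f^*\chi$, with equality at $x^*$. Taking directional derivatives gives $f_0(v)\le c^\top v$ for all $v$. Thus $g(v)=c^\top v-f_0(v)$ is nonnegative and satisfies (2).

If $0$ were outside the convex hull of the $c-a_i$, some $v$ would make every piece of $g$ negative. This is impossible, so $c$ is a convex combination of the $a_i$. Hence the $c-a_i$ span the same space as the $a_i-a_j$, which proves (a).

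The hyperplanes $(a_i-a_j)^\perp$, $i\ne j$, partition $\mathbb R^D$ into relatively open cones, which we call cells. The function $g$ is linear on the closure of each cell. Being nonnegative, it vanishes either everywhere or nowhere on a cell. It vanishes on the cell $F$. Choose a cell $E$ of largest dimension on which $g$ vanishes, and a point $e\in E$. Let $h$ be the directional derivative of $g$ at $e$, and let $\mathcal J$ index its pieces. After multiplying $e$ by a large constant, $g(e+v)=h(v)$ for $|v|\le3$.

Each piece of $h$ comes from a full-dimensional cell whose closure contains $E$. That piece vanishes on $E$, so $\operatorname{span}E\subseteq F'$. The argument for (a), applied to $h$, shows that $h$ is invariant under $F'$. Finally, suppose $h(v)=0$. For all small $t>0$, the point $e+tv$ lies in one cell on which $g$ vanishes and whose closure contains $E$. By maximality this cell is $E$. Thus $v\in\operatorname{span}E\subseteq F'$, which proves (b). ∎

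## Appendix D: Proof of Theorem 4.3

Here $K$ depends only on the certificate, $\mathcal X$ and $\sigma$. Put $\varepsilon=T^{-0.22}$. The concentration statements below hold with overwhelming probability, so their failures contribute $o(1)$ to the expected regret. We use the following consequence of homogeneity, $F$-invariance and (2). For small $\tau$ and $x$ near $x^*$,

$$\operatorname{dist}(x,F)\le\tau\quad\Longrightarrow\quad f(x+\tau v_i)=a_i^\top(x+\tau v_i). \tag{17}$$

**Step 1.** Exploration costs at most $KT^{0.45}$ and gives $|\hat a_i-a_i|\le\varepsilon$. By item 6 of the certificate, the errors in $P_{\hat F},P_{\hat F'},x^{(1)},\hat f^*$ and $\hat c$ are at most $K\varepsilon$. The max–min formula gives $|\hat h(v)-h(v)|\le K\varepsilon|v|$. We condition on these estimates. Rounding leaves only countably many possible cones, so the choices made in Proposition 3.2 raise no measurability issue.

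**Step 2.** Suppose that the case is curved and $f^*>0$. The points $x^{(1)}\pm\delta w_l$ are within $K\varepsilon\le\delta^3$ of $F$, so (17) applies. By (3), each query costs at most $f^*\delta^2+K\delta^3\le2f^*\delta^2$. There are at most $2d(n+N)$ queries, so the step costs at most $C\sigma d\sqrt T$.

Put $\bar a=\sum_i\lambda_ia_i$. By Proposition 4.1(a) and the choice of $\lambda$, the vector $\bar a-c$ lies in $F^\perp$ and has norm at most $K\varepsilon$. Hence $|(\bar a-c)^\top w_l|\le K\varepsilon^2$. The inner sum in the definition of $x^{(2)}$ has mean $\bar a^\top w_l$. As $\chi\le2$ at the queries, it is subgaussian with variance proxy

$$\sum_{i:\lambda_i>0}\lambda_i^2\,\frac{2\cdot4\sigma^2}{\lambda_in\cdot4\delta^2}=\frac{2\sigma\hat f^*}{\sqrt T}.$$

Write $O_K(\cdot)$ for a bound with constant $K$. Since $x^{(1)}$ and $x^*$ are unit vectors at distance at most $K\varepsilon$,

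$$\sum_lw_lw_l^\top x^*=P_{\hat F}x^*-x^{(1)}+O_K(\varepsilon^2),$$

and this vector has norm $O_K(\varepsilon)$. Using $c=f^*x^*$ and $f^*/\hat f^*=1+O_K(\varepsilon)$, we get $\mathbb Ex^{(2)}=P_{\hat F}x^*+O_K(\varepsilon^2)$.

The vector $x^*-P_{\hat F}x^*$ has norm $O_K(\varepsilon)$ and lies in $\hat F^\perp$, on which $P_F$ has norm $O_K(\varepsilon)$. Thus $P_F\mathbb Ex^{(2)}=x^*+O_K(\varepsilon^2)$. We conclude that

$$f^*\,\mathbb E|P_Fx^{(2)}-x^*|^2\le C\sigma d/\sqrt T+K\varepsilon^4. \tag{18}$$

Moreover $|x^{(2)}-x^*|\le K\varepsilon$ with overwhelming probability. This last bound also holds when the step is skipped.

**Step 3.** Suppose $\operatorname{dist}(x,F)\le\tau$ at the start of a pass. By (17), $|\zeta-Ax|\le K(\eta+\varepsilon\tau)$, where we may take $\eta=T^{-0.34}$ in the first pass and $\eta=T^{-0.405}$ in the second. Since $A\hat A^+=I+O_K(\varepsilon)$, the updated point is within $K(\eta+\varepsilon\tau)$ of $F$. The supposition holds in the first pass by Step 2, and therefore also in the second.

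Each update lies in $\hat F^\perp$ and has norm at most $K\varepsilon$. Consequently

$$\operatorname{dist}(x^{(3)},F)\le KT^{-0.405},\qquad |P_Fx^{(3)}-P_Fx^{(2)}|\le K\varepsilon^2. \tag{19}$$

By (3), each query costs at most $K(\tau+\varepsilon^2)$. The two passes cost at most $KT^{0.49}$.

**Step 4.** We have $|\hat x-x^*|\le K\varepsilon$. In the curved case, (19) also gives $|\hat x-x^*|\le2|P_Fx^{(2)}-x^*|+KT^{-0.3}$. If $f^*>0$, then (18) bounds the expected contribution of $TQ(\hat x)$ by $C\sigma d\sqrt T$. In all other cases $Q(\hat x)\le0$.

Let $\tau=T^{-0.3}$ and $e'=P_{F'}e_0$, so that $|e'-e|\le1$. By Proposition 4.1, $g=h$ at all points within $2\tau$ of $F+\tau e'$, and at their positive multiples. By (19), this includes $\hat x+Mz$ for every $|z|\le T^{-0.35}$. If $q=0$, then $h\equiv0$ and the proof is complete.

Otherwise, note that $\operatorname{dist}(\hat x,F')\le K(T^{-0.405}+\tau\varepsilon)$ and that the columns of $M$ are within $K\varepsilon$ of $F'^\perp$. There is therefore a $z_0$ with $|z_0|\le T^{-0.4}$ and $\hat x+Mz_0\in F'$. For $|z|\le T^{-0.35}$,

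$$g(\hat x+Mz)=h(M(z-z_0))=\hat h(M(z-z_0))+O_K(T^{-0.57}).$$

On this set $|\nabla Q|\le K\varepsilon$ and $\chi=1+O_K(|z|)$. By (3), the mean reward is

$$f^*-Q(\hat x)-\hat h(M(z-z_0))+O_K(T^{-0.57}).$$

The function $z\mapsto\hat h(Mz)$ is a $K$-cone, and $q\le D-1\le d$ because $x^*\in F'$. Theorem 3.3 applies with $V=f^*-Q(\hat x)$. Given the earlier steps, the expected regret of the last step is at most

$$TQ(\hat x)+C\sigma d\log(2d)\sqrt T+T^{0.45}.$$

Adding the costs of the four steps proves the theorem. ∎

## Appendix E: Proof of Theorem 4.4

Run Algorithm 2 for $T'$ rounds with the added Gaussian noise, on two continuous rewards $f_1$ and $f_2$. Coupling the runs round by round shows that their laws are within $T'\sup_{\mathcal X}|f_1-f_2|/\sigma$ in total variation. For fixed $T'$, the expected regret is thus continuous in the reward. The threshold $T_0$ in Theorem 4.3 is the same for all of $\mathcal F_j$, so its bound holds on the uniform closure $\overline{\mathcal F_j}$.

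Fix $f$, and let $j^*$ be the least index with $f\in\overline{\mathcal F_{j^*}}$. In a given batch, all $n$ averages are within $n^{-1/4}/2$ of their means, except with probability at most $2n\exp(-\sqrt n/(8\sigma^2))$. On this event, class $j^*$ passes the test once $n\ge j^*$.

For each $j<j^*$, the function $f$ has positive uniform distance from $\mathcal F_j$. The members of $\mathcal F_j$ share a Lipschitz bound, and the sequence $(o_i)$ is dense. For large $n$, every member therefore differs from $f$ by a fixed positive amount at one of $o_1,\dots,o_n$, and class $j$ fails the test.

Thus every sufficiently long batch selects $j^*$ with overwhelming probability. The test takes $O(T'^{2/5})$ rounds, so the expected regret of such a batch is at most $C\sigma d\log(2d)\sqrt{T'}$. The finitely many shorter batches contribute a constant $C_f$. Every batch that begins by round $T$ has length at most $T$, and summing the geometric series proves the theorem. ∎

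## Appendix F: Proof of Theorem 5.1

In case (S), consider $f_\theta(x)=\mathrm{ReLU}(\theta^\top x)$ for $\theta\in S^{d-1}$. In case (P), consider $f_\theta(x)=-\sum_i|x_i-\theta_i|$ for $\theta$ in a closed cube inside $\mathcal X$. Put $\Lambda=\sigma(d-1)/4$, and suppose that the limit superior is less than $\Lambda$ for every $\theta$.

For fixed $T$, the expected regret is continuous in $\theta$. The sets

$$\{\theta:\mathbb E_\theta R_T\le\Lambda\sqrt T\text{ for all }T\ge T_0\},\qquad T_0=1,2,\dots,$$

are therefore closed, and they cover the parameter set. By Baire's theorem, one of them contains a nonempty open set.

**Case (P).** For large $T$, this open set contains the vertices of an axis-parallel cube with side $\delta=\sigma/\sqrt T$. The rewards of two adjacent vertices differ by at most $\delta$ everywhere. Their runs have relative entropy at most $1/2$, and hence total variation distance at most $1/2$. If they differ in coordinate $i$, the two expectations of $|x_{t,i}-\theta_i|$ sum to at least $\delta/2$. Averaging over the vertices gives expected regret at least $dT\delta/4>\Lambda\sqrt T$, a contradiction.

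**Case (S).** After a rotation, the open set contains $\theta(u)=(u,\sqrt{1-|u|^2})$ for all $u$ in a ball about $0$ of radius at most $1/2$. Give $u$ a smooth prior supported in this ball, whose Fisher information has finite trace $\mathcal I_0$. Write $r=1-f_\theta(x)$ for the regret of an action $x$. Almost everywhere,

$$|\nabla_uf_{\theta(u)}(x)|^2\le\tfrac43\big(1-(\theta^\top x)^2\big)\mathbf 1\{\theta^\top x>0\}\le3r.$$

The Fisher information of the first $T$ rounds thus has prior-averaged trace at most $3\Lambda\sqrt T/\sigma^2$.

Let $\hat u_t$ be the projection of the first $d-1$ coordinates of $x_t$ onto the ball. Then $|\hat u_t-u|^2\le2r_t$. Indeed, $|x_t-\theta|^2=2r_t$ if $\theta^\top x_t\ge0$, and otherwise $r_t=1$.

The van Trees inequality (Gill & Levit, 1995) bounds the mean squared error of any estimator from below by the squared parameter dimension, divided by the sum of these two traces. It applies because the likelihood is locally Lipschitz in $u$. Summing over $t$ gives

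$$2\Lambda\sqrt T\ge\frac{T(d-1)^2}{\mathcal I_0+3\Lambda\sqrt T/\sigma^2}.$$

Letting $T\to\infty$ yields $\Lambda^2\ge\sigma^2(d-1)^2/6$, which contradicts the choice of $\Lambda$. ∎
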